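# Finite-Horizon TD Learning with a State–Time Factorization Can Err by Order H² at Arbitrarily Large Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-policy temporal-difference (TD) learning in finite-horizon Markov decision processes (MDPs) when time is one mode of a PARAFAC model of the value function (VF). Rozada, Orejuela and Marques proposed this method without an error guarantee. With horizon $H$ and rewards bounded by $r_{\max}$, true values are at most $Hr_{\max}$. We show that the long-run average error at each state is $O(H^2r_{\max})$, assuming one state mode, a stationary chain and bounded factors. Our main result is a matching lower bound for the two-mode state–time model. For every large $H$, we construct one MDP on which, at every sufficiently large rank, the randomly initialized algorithm with small step sizes fails to converge with high probability. Its error at one state eventually stays above a constant times $H^2r_{\max}$, although the model can represent every value table. The MDP is large, that state is rarely visited, and the reward scale is matched to the initialization variance. For higher tensor orders we prove only a rank-one obstruction to convergence.

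## I. Introduction

The Bellman equations of a finite-horizon MDP are triangular: values at step $h$ depend only on values at step $h+1$. TD learning with separate parameters for each step inherits this structure, which explains its stability [2]. However, it must store $H$ separate VFs.

Rozada, Orejuela and Marques [1] reduce this cost by treating time as a mode of a low-rank tensor, so that all steps share the other factors. They give two sample-based evaluation methods. The residual-gradient method S-BCGD-PE is biased, but approaches stationarity when its factors are bounded [1, Th. 5]. The TD method BCTD-PE underlies the fastest algorithm in their experiments. They describe it as non-convergent, without giving an example or an error bound. One might still hope that it succeeds when the rank is large enough. We show that it need not, and we determine how large its error can be.

**Contribution.** We analyze the sampled algorithm, including its replay buffer, cyclic updates and normalization.

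1. With one state mode, a stationary chain and bounded factors, the long-run root-mean-square error at every state is at most $(2H^2+H)r_{\max}$, at any rank (Theorem 1).
2. For the state–time model, the order $H^2$ is attained at all sufficiently large ranks, from random initialization and with small steps. The factors stay bounded, but the estimates do not converge. The error occurs at a rare state of an MDP whose reward scale depends on the initialization variance (Theorem 2).
3. At rank one and any tensor order, two states and two steps with time-dependent rewards exclude every nonzero limit (Proposition 1).

**Prior work I: Nonlinear TD learning.** In discounted problems, on-policy TD converges with linear features and can diverge on a purpose-built spiral [3]. Brandfonbrener and Bruna [4] prove $\liminf\|V\|_\mu\le\|R\|_\mu/(1-\gamma)$ for homogeneous models, and ask whether a limit exists. Theorem 1 applies their homogeneity identity one state at a time. Their bound stays within the natural range of the values, whereas our tight finite-horizon bound exceeds it by a factor of order $H$. Agazzi and Lu [5] prove convergence under large initialization, and optimality of mean-field fixed points. A recent mean-field convergence theorem concerns noisy TD [6].

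**Prior work II: Factorized models.** The closest negative result we know is by Le Lan et al. [7]. They identify the critical features of discounted bilinear TD with invariant subspaces, and exhibit rank-deficient features that rotate. Proposition 1 adapts their argument. That mechanism needs insufficient rank, so it cannot give Theorem 2. The conservation law and the flow in Lemma 2 come from the theory of linear networks [8], [9]. Error amplification by oblique projection is known in linear TD with inadequate features [10]. Here it persists in a model with no approximation error.

**Outline.** Section II describes the algorithm, Section III states the results, and Section IV constructs the hard MDP. Section V concludes. Proofs are in the appendices.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm. For $x\in\mathbb R^H$, set $x(H+1)=0$, $(Nx)(h)=x(h+1)$ and $B=I-N$.

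**Finite-horizon MDPs.** Fix a deterministic policy $\pi$ on $n$ states. Let $P$ and $R$ be the induced transition matrix and deterministic reward, let $r_{\max}=\max_s|R(s)|$, and let $P_1$ be the initial distribution. The matrix $X^\pi(s,h)=Q^\pi_h(s,\pi(s))$ collects the VFs. For an estimate $X$ with rows $x_s$, define
$$\operatorname{err}_s(X)=|x_s-x^\pi_s|/\sqrt H .$$

**Assumption 1 (Stationarity).** *$P$, $R$ and $\pi$ do not depend on $h$, and $P_1$ is positive and invariant under $P$.*

**The TD method.** The PARAFAC model has factors $\theta=(Q_1,\dots,Q_D)$, each with $K$ columns. There is one state mode, one time mode, and $D-2$ action modes. Let $X$ be the matrix of its on-policy entries. The *state–time model* is the case of a single action and no action mode, so that
$$X=UW^\top,\qquad U\in\mathbb R^{n\times K},\quad W\in\mathbb R^{H\times K}.$$

At iteration $m$, BCTD-PE [1, Alg. 3 and Sec. IV-C] adds the next transition from a stream of independent episodes to a buffer. It draws $(s,h,s')$ uniformly from the buffer and, for $d=1,\dots,D$ in turn, sets
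$$Q_d\leftarrow Q_d+2\alpha_m\delta\,\nabla_{Q_d}X(s,h),\qquad \delta=R(s)+X^{(m-1)}(s',h+1)-X(s,h).$$
It then rescales the factors to a common norm without changing $X$. We disable the stopping rule. Step sizes are deterministic and positive, with $\sum\alpha_m=\infty$ and $\sum\alpha_m^2<\infty$.

The expected TD error is
$$\Delta(X)(s,h)=P_1(s)\Big[R(s)+\sum_{s'}P(s,s')X(s',h+1)-X(s,h)\Big].$$
Thus $\Delta(X)=\mathcal A(X^\pi-X)$ for a linear operator $\mathcal A$. Writing $E_h=E(s_h,h)$ along an episode,
$$\langle E,\mathcal AE\rangle=\tfrac12\,\mathbb E\Big[E_1^2+\sum_{h=1}^H(E_h-E_{h+1})^2\Big]>0\qquad(E\ne0).\tag{1}$$

**Lemma 1.** *Let $f(\theta)=\sum_{s,h}\Delta(X)(s,h)\nabla_\theta X(s,h)$. While the factors stay in a bounded set, for $m\ge2$ and small $\alpha_m$,*
$$\theta^{(m)}=\theta^{(m-1)}+\tfrac{2\alpha_m}{H}\big[f(\theta^{(m-1)})+b_m+\zeta_m\big]+O(\alpha_m^2).$$
*The $\zeta_m$ are bounded martingale differences. The bias $|b_m|$ is bounded by a sequence that does not depend on the step sizes and tends to zero almost surely. For $D=2$, the matrix $\Gamma=U^\top U-W^\top W$ changes by $O(\alpha_m^2)$.*

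## III. Error of TD learning with low-rank tensors

### A. Upper bound

**Theorem 1.** *Let Assumption 1 hold, with any $D\ge2$ and any $K$. Almost surely on the event that the factors stay bounded, every state $s$ satisfies*
$$\limsup_{M\to\infty}\frac{\sum_{m\le M}\alpha_m\operatorname{err}_s(X^{(m-1)})^2}{\sum_{m\le M}\alpha_m}\le(2H^2+H)^2r_{\max}^2 .$$

The zero estimate has error at most $Hr_{\max}$, so this bound may look loose. The next result shows that its order cannot be improved.

### B. Lower bound at arbitrarily large rank

Let $Z$ be the $(n+H)\times K$ matrix that stacks $U$ over $W$.

**Theorem 2.** *There are absolute constants $c,H_0>0$ such that, for every $H\ge H_0$ and $\sigma>0$, there exist a single-action MDP, a state $s$ and a number $\kappa>0$ with the following properties. The MDP satisfies Assumption 1, has $r_{\max}>0$, and has all transition probabilities positive.*

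*For every $p\in(0,1)$ there is $\gamma>0$ such that the following holds for every $K\ge n+H$. If*
$$|Z^{(0)}Z^{(0)\top}-\sigma^2I|\le\kappa\qquad\text{and}\qquad\sum_m\alpha_m^2\le\gamma,$$
*then, with probability at least $1-p$, BCTD-PE with the state–time model satisfies:*

1. *The factors stay bounded.*
2. *$\operatorname{err}_s(X^{(m)})\ge cH^2r_{\max}$ for all sufficiently large $m$.*
3. *The sequence $X^{(m)}$ does not converge.*

Suppose the initial entries are independent copies of $\sigma\xi/\sqrt K$, where $\xi$ has mean zero and variance one. By the law of large numbers, the initialization condition holds with probability tending to one as $K\to\infty$. The same MDP therefore defeats every sufficiently large rank.

In particular, the guarantee of [1, Th. 5] has no general counterpart for BCTD-PE, even with bounded factors and no modeling error.

### C. Higher-order tensors

**Proposition 1.** *Take $H=2$, two equally likely absorbing states, and the time-dependent rewards $R=\left(\begin{smallmatrix}2&0\\-1&2\end{smallmatrix}\right)$, with rows indexed by states. Let $K=1$, and add any number of modes of size one. From any nonzero initialization, the probability that $X^{(m)}$ converges to a nonzero limit is zero.*

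## IV. Construction of the hard MDP

Frequently visited states are learned first, and they shape the time factor. We choose them so that a rare state learns quickly in all time directions outside one plane. In that plane, its error never decays. The fast directions then amplify this error by a factor of order $H$.

### A. A flow that does not depend on the rank

**Lemma 2.** *Let $K=n+H$ and $\Gamma^\circ=\operatorname{diag}(c_UI_n,-c_WI_H)$, where $c_U,c_W>0$ and $c_U+c_W=2$. The factor flow $\dot U=\Delta W$, $\dot W=\Delta^\top U$ preserves $\Gamma$. If $\Gamma=\Gamma^\circ$, then*
$$\dot X=\mathcal G(X)\Delta(X),\qquad \mathcal G(X)E=(I+XX^\top)^{1/2}E+E(I+X^\top X)^{1/2}.\tag{2}$$

Since $\mathcal G$ is positive definite, (1) shows that $X^\pi$ is the only equilibrium of (2).

A flow $\Phi$ *captures the origin in* an open set $\mathcal U$ if there are a compact set $\mathcal K$ and a time $\tau>0$ with
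$$0\in\operatorname{int}\mathcal K,\qquad \Phi_t(\mathcal K)\subset\mathcal U\cap\operatorname{int}\mathcal K\quad(\tau\le t\le2\tau).\tag{3}$$
By iteration, the inclusion then holds for all $t\ge\tau$. By Gronwall's inequality, capture survives perturbations of the vector field that are small on a suitable compact set.

### B. Shaping the time factor

A *chain* is a triple $(P,R,P_1)$ satisfying Assumption 1. Its *Gram matrix* is $X^{\pi\top}X^\pi$. It is *learnable* if the solution of (2) from zero converges to $X^\pi$. Let $\mathcal M\oplus_\eta\mathcal M'$ be the disjoint union of two chains, entered with probabilities $1-\eta$ and $\eta$.

For $t\ge0$, put $z=1+t^2$ and $d\mu=\frac2\pi\frac{t^2}{z}\,dt$. For $C\succeq0$, put $S=(zI+C)^{-1}$ and
$$g_C(Y)E=\int(I+YSY^\top)^{-1}E\,(zI+C+Y^\top Y)^{-1}d\mu .$$
This operator is symmetric, positive definite and smooth in $(C,Y)$. If $\Delta'$ is the expected TD error of $\mathcal M'$, its *reduced flow* is
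$$g_C(Y)\dot Y=\Delta'(Y).\tag{4}$$

**Lemma 3.** *For $C=0$, (4) is the flow (2) of $\mathcal M'$. If $\mathcal M$ is learnable with Gram matrix $C$, the following hold for all small $\eta>0$.*

1. *If the solution of (4) from zero converges to the value matrix of $\mathcal M'$, then $\mathcal M\oplus_\eta\mathcal M'$ is learnable.*
2. *If (4) captures the origin in $\mathcal U$, then the flow (2) of $\mathcal M\oplus_\eta\mathcal M'$ captures the origin in $\{(X,Y):Y\in\mathcal U\}$.*

**Lemma 4.** *For every $H\times H$ matrix $C\succeq0$ and every $r>0$, there are learnable chains with $r_{\max}\le r$ whose Gram matrices are arbitrarily close to $C$.*

### C. Persistent error and its amplification

For a single row $x^\top$, the Sherman–Morrison formula gives
$$g_C(x)=\int\Big(\frac Sq-\frac{Sxx^\top S}{q^2}\Big)d\mu,\qquad q=1+x^\top Sx.\tag{5}$$
Let $g$ denote (5) in dimension two with $C_0=\operatorname{diag}(0,3)$, and let $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$.

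**Lemma 5.** *There are $y^*\in\mathbb R^2\setminus\{0\}$, $\varepsilon\in(0,1)$ and $\rho>0$ such that*
$$g(y)\dot y=(J-\varepsilon I)(y-y^*)\tag{6}$$
*captures the origin in $\{|y-y^*|>\rho\}$.*

We embed this one planar system at every large horizon.

**Lemma 6.** *There are absolute constants $c_1,H_0>0$ such that, for every $H\ge H_0$, some $C\succeq0$ and $r>0$ have the following property. The reduced flow of one absorbing state with reward $r$ captures the origin in $\{|x-x^\pi|>c_1rH^{5/2}\}$.*

## V. Conclusion

Under the assumptions of Theorem 1, the worst-case long-run error of BCTD-PE at a state has order $H^2r_{\max}$. Extra rank does not reduce it in the state–time model.

The construction gives no useful bound on the number of states. It also gives no comparable lower bound for the error weighted by visitation probabilities. Some relation between the rewards and $\sigma$ is needed, since the argument in Appendix E shows that (2) converges from zero when the rewards are small enough. We have not proved Theorem 2 for three or more trained modes, where Lemma 2 is unavailable.

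## Appendix A: Proof of Lemma 1

Let $\varrho$ be the common factor norm before a sweep. Each factor moves by $O(\alpha_m\varrho^{D-1})$, so the sweep differs from a simultaneous update by $O(\alpha_m^2)$.

Since $\langle Q_d,\nabla_{Q_d}X(s,h)\rangle=X(s,h)$, every squared factor norm becomes
$$\varrho^2+4\alpha_m\delta X(s,h)+O(\alpha_m^2\varrho^2),$$
with $\delta$ and $X$ evaluated before the sweep. The middle term is $O(\alpha_m\varrho^2)$ and is the same for all $d$. Hence normalization multiplies each factor by $1+O(\alpha_m^2)$.

Condition on the episode stream and on earlier draws. The first-order update is its buffer average plus a bounded martingale difference. Its on-policy average is $2\alpha_mf/H$. Thus $|b_m|$ is at most a constant times the distance between the buffer's empirical law and the on-policy law. That distance tends to zero by the strong law of large numbers.

For $D=2$, both $U^\top U$ and $W^\top W$ have first-order change $2\alpha_m\delta(u_sw_h^\top+w_hu_s^\top)$, where $u_s,w_h$ are the sampled rows. These changes cancel in $\Gamma$. ∎

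## Appendix B: Proof of Theorem 1

Let $u_s$ be row $s$ of the state factor. The row $x_s$ is linear in $u_s$, and no other row depends on it. By Lemma 1, the increment of $|u_s|^2$ is
$$\tfrac{4\alpha_m}{H}\big[\langle x_s,\Delta_s\rangle+o(1)+\text{martingale difference}\big]+O(\alpha_m^2).$$
Stop at the exit from balls of integer radius. Since $\sum\alpha_m^2<\infty$, the martingale sums converge almost surely on the event of boundedness. On that event, the $\alpha$-weighted average of $\langle x_s,\Delta_s\rangle$ therefore tends to zero.

Take any weak limit point of the weighted empirical laws of $X^{(m-1)}$, and denote its expectation by a bar. Since $P_1(s)>0$,
$$\sum_{s'}P(s,s')\overline{\langle x_s,x_s-Nx_{s'}\rangle}=R(s)\overline{\langle x_s,\mathbf 1\rangle}.$$
Put
$$\phi(s)=\overline{|x_s|^2},\qquad \phi_*=\max_s\phi(s),\qquad \psi(s)=\sum_{s'}P(s,s')\overline{|x_s-Nx_{s'}|^2}.$$
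The inequality $2\langle x,x-Nx'\rangle\ge|x|^2-|x'|^2+|x-Nx'|^2$ gives
$$\phi-P\phi+\psi\le2r_{\max}\sqrt{H\phi_*}.$$
Apply $\sum_{j=0}^{H-1}P^j$ and evaluate at a maximizer $s_0$ of $\phi$. Because $\phi(s_0)\ge(P^H\phi)(s_0)$,
$$\sum_{j=0}^{H-1}(P^j\psi)(s_0)\le2Hr_{\max}\sqrt{H\phi_*}.$$
Since $N^H=0$, every path $s_0,\dots,s_H$ satisfies
$$x_{s_0}=\sum_{j=0}^{H-1}N^j(x_{s_j}-Nx_{s_{j+1}}).$$
Apply Cauchy–Schwarz and average over paths of the chain. This yields $\phi_*\le2H^2r_{\max}\sqrt{H\phi_*}$, so $\sqrt{\phi_*/H}\le2H^2r_{\max}$. Adding $|x_s^\pi|/\sqrt H\le Hr_{\max}$ proves the bound for every limit point. ∎

## Appendix C: Proof of Lemma 2

Differentiation gives $\dot\Gamma=0$. Put $I_\pm=\operatorname{diag}(I_n,-I_H)$, so that $\Gamma=Z^\top I_\pm Z$. If $\Gamma=\Gamma^\circ$, then $Z$ is invertible and $ZZ^\top I_\pm=Z\Gamma^\circ Z^{-1}$.

Let $b=(c_U-c_W)/2\in(-1,1)$. Then $(ZZ^\top I_\pm-bI)^2=I$, whose diagonal blocks read
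$$(UU^\top-bI)^2=I+XX^\top,\qquad (WW^\top+bI)^2=I+X^\top X.$$
The eigenvalues of the two matrices being squared exceed $-1$ and have modulus at least one. These matrices are therefore the positive square roots. Substitute them in $\dot X=UU^\top\Delta+\Delta WW^\top$; the terms in $b$ cancel. ∎

## Appendix D: Proof of Lemma 3

We use the attracting case of Fenichel's theorem [11, Th. 9.1].

*Let $\dot v=F(v,\eta)$ be smooth. Suppose $F(\cdot,0)$ vanishes on an affine subspace $\mathcal E$ of codimension $k$, and that $D_vF$ has $k$ eigenvalues with negative real part at each point of $\mathcal E$. Let $F_0$ be the projection of $\partial_\eta F(\cdot,0)$ onto the tangent space of $\mathcal E$ along the range of $D_vF$. For each compact ball in $\mathcal E$, there are a neighborhood $O$, locally invariant graphs $\mathcal E_\eta$ over a slightly larger ball, and projections $\pi_\eta:O\to\mathcal E_\eta$. They depend continuously on small $\eta\ge0$, with $\mathcal E_0\subset\mathcal E$, and satisfy:*

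- *In graph coordinates, the field on $\mathcal E_\eta$ is $\eta(F_0+o(1))$ in $C^1$.*
- *The orbit of $v\in O$ approaches that of $\pi_\eta(v)$ exponentially, uniformly in $\eta$, while the latter stays over the ball.*

**Step 1: The reduced field.** Let $\tilde X=[X;Y]$ stack the rows of the two chains. The field of their union is
$$\mathcal G(\tilde X)\,[(1-\eta)\Delta(X);\ \eta\Delta'(Y)].$$
Take $\mathcal E=\{X=X^\pi\}$. The transverse block of the Jacobian is $-\mathcal G_{XX}\mathcal A$. It is stable, because (1) makes $\langle E,(\mathcal G_{XX})^{-1}E\rangle$ a strict Lyapunov function.

The range of the Jacobian consists of the vectors $\mathcal G[E;0]$. Thus $F_0=[0;\dot Y]$ equals $\mathcal G[E;\Delta']$ for some $E$, which means
$$(\mathcal G^{-1})_{YY}\dot Y=\Delta'.$$
For $a,b>0$ we have $\frac1{a+b}=\frac2\pi\int_0^\infty\frac{t^2\,dt}{(t^2+a^2)(t^2+b^2)}$. In the singular bases of $\tilde X$, this gives
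$$\mathcal G^{-1}E=\int z\,(zI+\tilde X\tilde X^\top)^{-1}E\,(zI+\tilde X^\top\tilde X)^{-1}d\mu .$$
On $\mathcal E$ we have $\tilde X^\top\tilde X=C+Y^\top Y$. By the Woodbury identity, the $YY$ block of $z(zI+\tilde X\tilde X^\top)^{-1}$ is $(I+YSY^\top)^{-1}$. So $F_0$ is the field of (4). The same formula without the rows $X$ proves the claim for $C=0$.

**Step 2: The initial phase.** At $\eta=0$, the set $\{Y=0\}$ is invariant and carries the flow of $\mathcal M$. The orbit of zero therefore tends to $(X^\pi,0)$. By continuity, for small $\eta$, a small ball around zero enters any prescribed neighborhood of $(X^\pi,0)$ at a time independent of $\eta$.

**Step 3: Part 1.** By (1), the equilibrium of (4) is a hyperbolic sink. Every sufficiently $C^1$-close field has a sink that attracts a fixed neighborhood of zero. By Step 2 and Fenichel's theorem, the full orbit of zero converges to an equilibrium. That equilibrium must be the value matrix.

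**Step 4: Part 2.** Take $\mathcal K,\tau$ from (3). Some compact neighborhood $\mathcal K^+$ of $\mathcal K$ also satisfies $\Phi_t(\mathcal K^+)\subset\mathcal U\cap\operatorname{int}\mathcal K$ on $[\tau,2\tau]$. Choose the ball in Fenichel's theorem to contain the orbits of $\mathcal K^+$ up to time $2\tau$ in its interior.

Let $\tilde{\mathcal K}$ be the union of a thin tube $\{|X-X^\pi|\le a,\ Y\in\mathcal K\}$ and a small closed ball around zero. Within a time independent of $\eta$, each of its points reaches $O$ with projection over $\mathcal K^+$. On $[\tau/\eta,2\tau/\eta]$, it follows uniformly that $X=X^\pi+o(1)$ and that $Y$ is within $o(1)$ of $\bigcup_{\tau\le t\le2\tau}\Phi_t(\mathcal K^+)$. This proves (3) for $\tilde{\mathcal K}$ and $\tau/\eta$. ∎

## Appendix E: Proof of Lemma 4

Write $C=\sum_iv_iv_i^\top$. For each $v=v_i$, build a ring with positions $0,\dots,H-1$. Position $0$ contains $L$ states, and every other position contains one. Each transition advances one position and selects a state there uniformly. Start from the invariant distribution.

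Choose $a_0,\dots,a_{H-1}$ so that $\sum_{j=0}^{H-h}a_j=v(h)$, and give position $j$ the reward $a_j/\sqrt L$. The $L$ states at position $0$ have value row $v^\top/\sqrt L$. The other $H-1$ rows are $O(L^{-1/2})$. The union of the rings thus has Gram matrix $\tilde C=C+O(1/L)$. Fix a large $L$.

Let $\mathcal M'$ be this chain with rewards divided by $\sqrt M$, and let $Y^\pi$ be its value matrix. Consider (4) with Gram matrix $u\tilde C$, where $0\le u\le1$. For $E=Y-Y^\pi$, equation (1) gives
$$\frac d{dt}\langle E,g_{u\tilde C}(0)E\rangle=-2\langle E,g_{u\tilde C}(0)g_{u\tilde C}(Y)^{-1}\mathcal A'E\rangle\le-2\big(\lambda-O(|Y|)\big)|E|^2 .$$
Here $\lambda>0$, and the constants are independent of $u$ and $M$. Initially $|E|=|Y^\pi|=O(M^{-1/2})$. For large $M$, the solution from zero therefore stays in the region of strict decrease and converges to $Y^\pi$, for every $u$.

The case $u=0$ shows that $\mathcal M'$ is learnable. Append $M-1$ further copies one at a time, using Lemma 3(1) with $u=1/M,\dots,(M-1)/M$. The result is learnable and has Gram matrix $\tilde C$. Its rewards are at most $r$ in absolute value when $M$ is large. ∎

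## Appendix F: Proof of Lemma 5

We first show that $y^*$ can be made repelling at $\varepsilon=0$, using the classical Poincaré–Lyapunov method. Write $e=y-y^*$, $a\wedge b=\langle Ja,b\rangle$ and $\omega=\langle g(y)e,dy\rangle$. At $\varepsilon=0$,
$$\omega(\dot y)=0,\qquad e\wedge\dot e=\langle Je,g^{-1}Je\rangle>0\quad(e\ne0).\tag{7}$$

**Step 1: The derivative of $\omega$.** Put $\ell=y^\top Sy^*$. By (5),
$$\omega=\int\Big(\frac{dq}{2q^2}-\frac{d\ell}q+\frac{\ell\,dq}{2q^2}\Big)d\mu .$$
The exterior derivative of the integrand is $-d\ell\wedge dq/(2q^2)$. Hence
$$d\omega=-k(y)(y^*\wedge e)\,dy_1\wedge dy_2,\qquad k(y)=\int\frac{\det S}{q^2}\,d\mu>0.$$

**Step 2: An approximate integrating factor.** In this step, $G=g(y^*)$, and $k$, $\nabla k$ and $Dg$ are evaluated at $y^*$. Let
$$\chi=1+\langle a,e\rangle+\psi(e),\qquad a=kGy^*/\det G,$$
where $\psi$ is a quadratic form. Since $a\wedge Ge=k\,y^*\wedge e$, the density of $d(\chi\omega)$ has no linear term. Its quadratic term is $\nabla\psi\wedge Ge+\Theta(e)$, where
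$$\Theta(e)=a\wedge(Dg[e]e)-\big(\langle\nabla k,e\rangle+k\langle a,e\rangle\big)(y^*\wedge e).$$
The mean of $\Theta$ under $e\sim\mathcal N(0,G^{-1})$ is
$$\Lambda=k\;y^*\wedge G^{-1}(v-\nabla\log k),\qquad v_l=\sum_{i,j}(G^{-1})_{ij}\,\partial_ig_{lj}.\tag{8}$$
The term containing $\langle a,e\rangle$ contributes nothing, because $G^{-1}a$ is parallel to $y^*$.

In coordinates where $G=I$, the map $\psi\mapsto\nabla\psi\wedge Ge$ is a multiple of the angular derivative. Its range consists of all quadratic forms with mean zero. We may therefore choose $\psi$ so that the density is $\frac\Lambda2\langle e,Ge\rangle+O(|e|^3)$.

The radial formula in the Poincaré lemma now gives
$$\chi\omega=dV+\Big(\tfrac\Lambda8\langle e,Ge\rangle+O(|e|^3)\Big)\,e\wedge de,\qquad V=\tfrac12\langle e,Ge\rangle+O(|e|^3).$$
By (7), if $\Lambda<0$, then $\dot V>0$ on a punctured neighborhood of $y^*$.

**Step 3: The sign of $\Lambda$.** Here $S=\operatorname{diag}(S_1,S_2)$, with $S_1=(t^2+1)^{-1}$ and $S_2=(t^2+4)^{-1}$. Write $I_{ij\cdots}=\int S_iS_j\cdots d\mu$. Use $\int(t^2+\lambda^2)^{-1}d\mu=(1+\lambda)^{-1}$, its derivative in $\lambda$, and $S_1-S_2=3S_1S_2$. These give
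$$I_1=\tfrac12,\quad I_2=\tfrac13,\quad I_{11}=\tfrac18,\quad I_{12}=\tfrac1{18},\quad I_{22}=\tfrac1{36},\quad I_{112}=\tfrac5{216},\quad I_{122}=\tfrac1{108}.$$
For small $y$,
$$g(y)=\int\big[S-(y^\top Sy)S-Syy^\top S\big]d\mu+O(|y|^4),$$
$$k(y)=I_{12}-2I_{112}y_1^2-2I_{122}y_2^2+O(|y|^4).$$
Take $y^*=(\delta,\delta)$. Then $G^{-1}=\operatorname{diag}(2,3)+O(\delta^2)$ and, up to $O(\delta^3)$,
$$v=-\delta\,(8I_{11}+3I_{12},\ 12I_{22}+2I_{12})=-\delta\,(\tfrac76,\tfrac49),\qquad \nabla\log k=-\delta\,(\tfrac53,\tfrac23).$$
So $G^{-1}(v-\nabla\log k)=\delta(1,\frac23)+O(\delta^3)$, and (8) gives
$$\Lambda=-\delta^2/54+O(\delta^4).$$
Fix a small $\delta>0$. Choose a small level curve of $V$ that surrounds $y^*$ and leaves zero outside. The field crosses it strictly outward at $\varepsilon=0$, and hence also for some $\varepsilon\in(0,1)$. Fix this $\varepsilon$.

**Step 4: Behavior at infinity.** Substitute $t=|y|u$ in (5), and put $\hat y=y/|y|$. The integrand of $|y|g(y)$ has operator norm at most $|y|^2/(zq)\le(u^2+\frac14)^{-1}$. By dominated convergence, uniformly in $\hat y$ as $|y|\to\infty$,
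$$|y|g(y)=\frac2\pi\int_0^\infty\Big(\frac I{1+u^2}-\frac{\hat y\hat y^\top}{(1+u^2)^2}\Big)du+o(1)=I-\tfrac12\hat y\hat y^\top+o(1).$$
Hence $\frac d{dt}|y|=-(2\varepsilon+o(1))|y|^2$, and the field crosses a large circle strictly inward.

The closed annulus between the two curves contains zero in its interior, avoids $y^*$, and flows into its own interior. This proves (3). ∎

## Appendix G: Proof of Lemma 6

**Step 1: The plane.** Take $y^*,\varepsilon,\rho$ from Lemma 5, and let $H\ge H_0=\max\{5,4/\varepsilon\}$. For $j=1,2$, put
$$\mathsf c_j(h)=\sqrt{2/H}\cos(2\pi jh/H),\qquad \mathsf s_j(h)=\sqrt{2/H}\sin(2\pi jh/H),\qquad k_j=\cot(\pi j/H).$$
The four vectors are orthonormal and orthogonal to $\mathbf 1$. Since $(B^{-1}x)(h)=\sum_{i\ge h}x(i)$, a geometric sum gives, modulo multiples of $\mathbf 1$,
$$2B^{-1}\mathsf c_j\equiv\mathsf c_j-k_j\mathsf s_j,\qquad 2B^{-1}\mathsf s_j\equiv\mathsf s_j+k_j\mathsf c_j.\tag{9}$$
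Because $k_1\ge H/4$, the number $b=1/(\varepsilon k_1)$ is at most one. Define the matrix with orthonormal columns
$$F=\big[\,\mathsf s_1,\ \ b\,\mathsf c_1+\sqrt{1-b^2}\,\mathsf s_2\,\big].$$
By (9), $2F^\top B^{-1}F=I+J/\varepsilon$. Also $\sqrt{1+k_j^2}\ge H/(2\pi)$. Therefore
$$\hat B:=(F^\top B^{-1}F)^{-1}=\frac{2\varepsilon}{1+\varepsilon^2}(\varepsilon I-J),\qquad |B^{-1}F\hat Bw|\ge\frac{\varepsilon H}{4\pi}|w|\quad(w\in\mathbb R^2).\tag{10}$$

The absorbing state has $x^\pi(h)=r(H-h+1)$, so $\langle\mathsf s_1,x^\pi\rangle=rk_1\sqrt{H/2}$. Choose $r>0$ with $|F^\top x^\pi|=|y^*|$. Then
$$r\le4\sqrt2\,|y^*|H^{-3/2}.\tag{11}$$
Rotate the two columns of $F$ within their span so that $F^\top x^\pi=y^*$. Rotations commute with $J$, so (10) is unchanged.

**Step 2: Fast directions.** Put $\Pi=I-FF^\top$, $y=F^\top x$ and $C=T^2\Pi+FC_0F^\top$. We keep $H$ fixed and let $T\to\infty$. In (5),
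$$S=\frac{\Pi}{z+T^2}+F(zI+C_0)^{-1}F^\top,\qquad 1\le q\le1+\frac{|x|^2}z.$$
Moreover, $q$ differs from its planar counterpart by $O(T^{-2})$. Use $d\mu=\frac2\pi(1-1/z)dt$, together with $\frac2\pi\int\frac{dt}{z+T^2}=(1+T^2)^{-1/2}$ and $\int\frac{dt}{z(z+T^2)}=O(T^{-2})$. Uniformly for bounded $x$, we obtain
$$\Pi g_C\Pi=\Pi/T+O(T^{-2}),\qquad \Pi g_CF=O(T^{-2}),\qquad F^\top g_CF=g(y)+O(T^{-2}).$$
Block inversion yields
$$g_C^{-1}=T\Pi+Fg(y)^{-1}F^\top+\Xi,\qquad \Xi=O(1),\quad F^\top\Xi=O(1/T).$$

**Step 3: Capture.** The reduced flow is $\dot x=-g_C^{-1}B(x-x^\pi)$. Put $w=\Pi B(x-x^\pi)$. The pair $(w,y)$ gives affine coordinates, since
$$B(x-x^\pi)=w+F\hat B\,(y-y^*-F^\top B^{-1}w).\tag{12}$$
On bounded sets, Step 2 gives
$$\dot w=-T\Pi Bw+O(1),\qquad \dot y=-g(y)^{-1}\hat B(y-y^*)+O(|w|+1/T).$$
By (1), $|w(t)|\le e^{-\lambda Tt}|w(0)|+O(1/T)$ for some $\lambda>0$. By (10), the leading term of the second equation is (6) up to a constant change of time. Take $\mathcal K,\tau$ from Lemma 5 in this time scale.

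Start in $\mathcal K'=\{|w|\le|\Pi Bx^\pi|+1,\ y\in\mathcal K\}$, which contains $x=0$ in its interior. Apply Gronwall's inequality up to the exit from a larger bounded set. For large $T$, no exit occurs before time $2\tau$, and $y$ follows the planar flow within $O(1/T)$.

On $[\tau,2\tau]$, the solution therefore lies in $\operatorname{int}\mathcal K'$, with $w=O(1/T)$ and $|y-y^*|>\rho$. Equations (10)–(12) give
$$|x-x^\pi|\ge\frac{\varepsilon\rho H}{4\pi}-O(1/T)>\frac{\varepsilon\rho}{72|y^*|}\,rH^{5/2}$$
for large $T$. Take $c_1=\varepsilon\rho/(72|y^*|)$. ∎

## Appendix H: Proof of Theorem 2

**Step 1: The MDP.** Take $C$ and $r$ from Lemma 6. By Lemma 4, choose a learnable chain with rewards bounded by $r$ whose Gram matrix is close enough to $C$ to preserve capture. Append the absorbing state $s$ using Lemma 3(2).

Next, replace $P$ by $(1-a)P+a\mathbf 1P_1^\top$ for a small $a>0$. This makes all transitions positive, keeps $P_1$ invariant, preserves capture, and changes $X^\pi$ arbitrarily little. We have $r_{\max}=r$. With $c=c_1/2$, the flow $\Phi$ of (2) captures the origin in
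$$\mathcal U=\{\operatorname{err}_s>cH^2r_{\max}\}.$$
Let $\mathcal K,\tau$ be as in (3).

**Step 2: Removing $\sigma$ and $K$.** Multiplying the factors by $\lambda$, the rewards by $\lambda^2$ and the step sizes by $\lambda^{-2}$ only rescales the iterates. We may therefore choose $\sigma$ so that
$$c_U=\sigma^2\sqrt{H/n},\qquad c_W=\sigma^2\sqrt{n/H}$$
satisfy $c_U+c_W=2$.

For small $\kappa$, write $Z^{(0)}=(Z^{(0)}Z^{(0)\top})^{1/2}O$, where $O$ has orthonormal rows. Right multiplication by $O$ preserves $X$ and the factor norms, and commutes with every update. So we may take $K=n+H$, with $Z^{(0)}$ near $\sigma I$. All constants below are thus independent of the original rank.

After the first normalization, $Z^{(1)}$ is arbitrarily close to $\operatorname{diag}(\sqrt{c_U}I,\sqrt{c_W}I)$ when $\kappa$ and $\gamma$ are small. In particular, $X^{(1)}\in\mathcal K$ and $\Gamma^{(1)}$ is close to $\Gamma^\circ$.

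**Step 3: Nearby level sets.** The set $\bigcup_{\tau\le t\le3\tau}\Phi_t(\mathcal K)$ is compact and contains no equilibrium. Choose $\beta>0$ so that its closed $\beta$-neighborhood $\mathcal K_1$ satisfies two conditions: $\mathcal K_1\subset\mathcal U\cap\operatorname{int}\mathcal K$, and every orbit starting in $\mathcal K_1$ moves by more than $3\beta$ within time $\tau$.

The sets $\mathcal Z_\nu=\{Z:|\Gamma-\Gamma^\circ|\le\nu,\ X\in\mathcal K\}$ are compact, because
$$|U^\top U|^2=|X|^2+\langle U^\top U,\Gamma\rangle.$$
By Lemma 2, the factor flow from $\mathcal Z_0$ projects exactly onto $\Phi$. By compactness, there is $\nu>0$ such that the factor flow from $\mathcal Z_\nu$ projects within $\beta/2$ of $\Phi$ for time $3\tau$. Stop the algorithm if it leaves a fixed bounded neighborhood of these factor orbits.

**Step 4: Sampling.** Assign iteration $m$ the time $\frac2H\sum_{j\le m}\alpha_j$. Before stopping, the error terms in Lemma 1 are controlled as follows.

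- By Doob's inequality, $\mathbb E\sup_M|\sum_{m\le M}\alpha_m\zeta_m|^2=O(\gamma)$.
- With probability at least $1-p/2$, the bias is below any prescribed tolerance after an index $m_*$ independent of $\gamma$. Earlier biases contribute $O(m_*\sqrt\gamma)$.
- The second-order terms, and the total change in $\Gamma$ after iteration one, are $O(\gamma)$.

Choose $\kappa$ and $\gamma$ so that $|\Gamma^{(1)}-\Gamma^\circ|\le\nu/2$. For small $\gamma$, Gronwall's inequality then gives an event of probability at least $1-p$ with the following property. From every iterate in $\mathcal Z_\nu$ reached before stopping, the algorithm continues for time $3\tau$, and $X^{(m)}$ stays within $\beta$ of the corresponding orbit of $\Phi$.

Start at iteration one, and restart the comparison at the first iterate at least $\tau$ later. That iterate has $X\in\mathcal K_1$ and lies in $\mathcal Z_\nu$, so the argument repeats indefinitely. The algorithm is never stopped, which proves part 1.

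The portions $[\tau,3\tau]$ of successive windows cover all late iterations. Those iterates lie in $\mathcal K_1\subset\mathcal U$, which proves part 2. In every late window, $X^{(m)}$ moves by at least $\beta$, which proves part 3. ∎

## Appendix I: Proof of Proposition 1

The proof of Lemma 1 also applies to time-dependent rewards. Suppose $X^{(m)}$ tends to a nonzero limit. Normalized rank-one factors are determined by $X$ up to signs, and their increments vanish, so the factors converge. The martingale sums converge as in Appendix B. Since $\sum\alpha_m=\infty$, the limit is almost surely a zero of $f$.

Write the limit as $X=a\,uw^\top$, where $a\ne0$ is the product of the scalar factors. Then $\Delta^\top u=0$ and $\Delta w=0$. Here
$$\Delta=\tfrac12(X^\pi-X)B^\top,\qquad X^\pi=\begin{pmatrix}2&0\\1&2\end{pmatrix},\qquad X^\pi B^\top=R.$$
The first equation gives $X^{\pi\top}u=a|u|^2w$. The second makes $Rw$ a multiple of $u$. Thus $u$ is a real eigenvector of
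$$RX^{\pi\top}=\begin{pmatrix}4&2\\-2&3\end{pmatrix}.$$
Its characteristic polynomial $\lambda^2-7\lambda+16$ has no real root, a contradiction. ∎

## References

[1] S. Rozada, J. L. Orejuela, and A. G. Marques, "Addressing finite-horizon MDPs via low-rank tensor value approximation," arXiv:2501.10598, 2025.

[2] K. De Asis, A. Chan, S. Pitis, R. S. Sutton, and D. Graves, "Fixed-horizon temporal difference methods for stable reinforcement learning," *AAAI*, 2020.

[3] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[4] D. Brandfonbrener and J. Bruna, "Geometric insights into the convergence of nonlinear TD learning," *ICLR*, 2020.

[5] A. Agazzi and J. Lu, "Temporal-difference learning with nonlinear function approximation: lazy training and mean field regimes," arXiv:1905.10917.

[6] H. Settai, T. Kozuno, and S. Ito, "On the convergence of semi-gradient TD: A mean field perspective," arXiv:2610.20014, 2026.

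[7] C. Le Lan, S. Tu, M. Rowland, A. Harutyunyan, R. Agarwal, M. G. Bellemare, and W. Dabney, "Bootstrapped representations in reinforcement learning," *ICML*, 2023.

[8] S. Arora, N. Cohen, and E. Hazan, "On the optimization of deep networks: Implicit acceleration by overparameterization," *ICML*, 2018.

[9] Z. Tu, S. Aranguri, and A. Jacot, "Mixed dynamics in linear networks: Unifying the lazy and active regimes," *NeurIPS*, 2024.

[10] B. Scherrer, "Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view," *ICML*, 2010.

[11] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, pp. 53–98, 1979.
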